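# Learning with Queries under Unknown Hidden Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Membership queries make rich function classes learnable in polynomial time, provided the inputs follow a simple distribution that is given or can be estimated. Hidden Markov models are out of reach of this approach, since estimating one from samples is as hard as learning parities with noise. We show that the estimation step can be bypassed. Given only unlabeled samples from an unknown hidden Markov model and query access to the labels, our algorithm agnostically learns finite automata, halfspaces and decision trees. It also learns DNF formulas and intersections of halfspaces. Its running time is polynomial in all parameters, with no mixing or observability condition. The main tool is a simulation theorem: from samples, one can efficiently build a compact model of the source that fools any given efficient critic, even one that reads the model and is more complex than it. Finally, we show that bounded information between past and future would not suffice in place of the hidden Markov structure.

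## 1 Introduction

Membership queries let a learner ask for the label of any input. Under the uniform distribution, they yield polynomial-time algorithms for DNF formulas (Jackson, 1997) and for decision trees with adversarial labels (Gopalan et al., 2008). Some restriction on the inputs is needed. Under arbitrary distributions, queries do not help agnostic learning (Feldman, 2009) or, under cryptographic assumptions, DNF learning (Angluin & Kharitonov, 1995). Extending the positive results to dependent inputs is a longstanding open problem. Heidari & Khardon (2025) recently did so for tree-structured distributions with weak interactions.

These methods are either given the distribution or estimate it first. Latent state blocks this route. A hidden Markov model with a constant number of states per step can encode a noisy parity, so it is believed impossible to estimate efficiently from samples (Kearns et al., 1994; Mossel & Roch, 2006). We therefore ask: *can queries still be used efficiently when the input distribution is a hidden Markov model that we cannot learn?*

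We answer affirmatively. The learner does not need a statistically accurate model. It needs one that its own computations cannot tell apart from the source. This requirement is circular, because those computations run the model many times and also query the labels. We construct a model that passes such tests without containing them.

We make four contributions. (1) Section 3 formalizes query learning under an unknown source of low rank. (2) Section 4 proves a **simulation theorem** for such sources. (3) Section 5 derives **polynomial-time learning under every unknown hidden Markov model**, to our knowledge the first such guarantee for DNF formulas or for agnostic learning of automata, halfspaces or decision trees. (4) Section 5.2 shows that low rank **cannot be relaxed to bounded mutual information**, unless noisy parities are easy.

## 2 Related Work

Table 1 compares our result with the closest query learning algorithms.

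| Work | Inputs | Latent state | Source may be hard to learn | Time polynomial in $1/\epsilon$ |
|---|---|---|---|---|
| Jackson (1997) | bounded product | ✗ | ✗ | ✓ |
| Gopalan et al. (2008) | uniform | ✗ | ✗ | ✓ |
| Diakonikolas et al. (2024) | Gaussian | ✗ | ✗ | ✗ |
| Heidari & Khardon (2025) | difference-bounded trees | ✗ | ✗ | ✓ |
| **This paper** | any hidden Markov model | ✓ | ✓ | ✓ |

*Table 1: Input distributions in learning with membership queries.*

**Learning with queries.** Gopalan et al. (2012) learn functions of $k$ halfspaces under product distributions, in time exponential in $k$. Diakonikolas et al. (2024) agnostically learn halfspaces under the Gaussian in time $\mathrm{poly}(n)2^{\mathrm{poly}(1/\epsilon)}$. Agnostic learning of DNF is the subject of a recent preprint (arXiv:2612.45248); our DNF guarantee is for noiseless labels.

**Learning hidden Markov models.** Spectral methods need well-conditioned moment matrices (Hsu et al., 2012). Kakade et al. (2023) and Liu & Moitra (2025) instead query the source for continuations of chosen prefixes. We have neither resource. From Liu & Moitra we take the idea that relative entropy stops errors from compounding along the sequence. Growing a list of suffix tests goes back to Angluin (1987), and Golowich et al. (2025) control such a list by a low-rank potential.

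**Indistinguishability.** Boosting yields models that fool a family of tests (Trevisan et al., 2009; Bousquet et al., 2020; Alvarez-Melis et al., 2022). These models are assembled from the tests. When tests may call the model, its size can therefore multiply in every round (Dwork et al., 2021). The size of our model does not depend on the tests.

## 3 Problem formulation

### 3.1 Preliminaries

**Sources.** Let $D$ be a distribution on $\Sigma^n$, where $|\Sigma|=q$. At a cut $0\le j\le n$ we write $x=(y,z)$, with prefix $y=x_{\le j}$ and suffix $z=x_{>j}$. The marginals are $D_{\le j}$ and $D_{>j}$, and their product is $\mu_j$. We write $t_\pm=\max(\pm t,0)$.

**Assumption 3.1 (Low rank).** At every cut, the matrix $[D(y,z)]_{y,z}$ has rank at most a known bound $r$.

This holds for every hidden Markov model with $r$ states, including time-varying ones, because the state at the cut makes $y$ and $z$ conditionally independent.

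Define $C_j:L^2(D_{\le j})\to L^2(D_{>j})$ by $C_ja(z)=\mathbb E_D[a(y)\mid z]$. Its kernel is $w_j=D/\mu_j$. It has norm at most one and rank at most $r$, so $\mathbb E_{\mu_j}w_j^2\le r$. Since $(\log t)_+\le\sqrt t$, Cauchy–Schwarz gives, for every $X>0$,

$$\mathbb E_D(\log X)_+\le\sqrt{r\,\mathbb E_{\mu_j}X}.\tag{1}$$

**Models.** A *model* $Q$ is a program with no oracle calls that maps each prefix to positive probabilities for the next symbol. We can roll it out from any prefix and evaluate $Q(z\mid y)$. Running time counts real arithmetic operations and oracle calls.

### 3.2 Query Learning under an Unknown Source

The learner receives independent samples from $D$ and may query an arbitrary function $f:\Sigma^n\to[-1,1]$. It must return a *predictor*, which is a program with no oracle calls. We compare it with functions that are simple across each cut.

**Definition 3.2 (Cut complexity).** $\Gamma(g)$ is the least number such that, at every cut, $g(y,z)=\langle v(y),v'(z)\rangle$ for some vectors with $\|v(y)\|\le1$ and $\|v'(z)\|\le\Gamma(g)$.

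This is the maximum over cuts of the factorization norm $\gamma_2$. It is therefore a norm, and $\|g\|_\infty\le\Gamma(g)$.

## 4 Simulating the Source against a Critic

Consider a game with $T$ rounds. In round $t$ the learner submits a model $Q_t$. A *critic*, possibly randomized and adaptive, replies with oracle access to a test $\Theta_t:\Sigma^n\to[0,1]$. For $\epsilon\in(0,1)$, set

$$\tau=\frac{\epsilon^2}{80n},\quad M=\frac{3qr}{\tau^3},\quad \zeta=\frac{\tau}{3M},\quad L=\Big\lceil\frac{18r^2}{\zeta^4}\Big\rceil,\quad \xi=\frac{\zeta^2}{10qL},\quad T_0=\Big\lceil\frac{2r^2}{\xi^2}\Big\rceil.$$

**Features.** At cut $j$ the learner keeps a list $b_j$ of suffix features, initially empty, which grows across rounds. It also keeps a list $u_j$ of prefix features, rebuilt in each round. All features take values in $[0,1]$. The ridge regression of a prefix function $a$ on the suffix features is

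$$\hat C_ja(z)=\mathbb E_D[a\,b_j]^\top(I+\mathbb E_D[b_jb_j^\top])^{-1}b_j(z).$$

**Representing a prefix.** A prefix $y$ of length $j$ is represented by a signed reweighting $\alpha_y$ of real prefixes. This induces an estimated suffix density $K_j$:

$$\alpha_y(y')=u_j(y)^\top(I+\mathbb E_D[u_ju_j^\top])^{-1}u_j(y'),\qquad K_j(y,z)=\hat C_j\alpha_y(z).$$

For $j\in\{0,n\}$ we instead set $\alpha_y=K_j=1$. We discard representations with too much negative mass, and smooth the result:

$$\chi_j(y)=\mathbf 1\{\mathbb E_{z\sim D_{>j}}K_j(y,z)_-\le\zeta\},\qquad a_y=\chi_j(y)\alpha_y+\tau,\qquad P_j=\chi_j(K_j)_++\tau.$$

**Advancing one symbol.** For $|y|=j-1$ and $\sigma\in\Sigma$, let $a_y\otimes\mathbf 1_\sigma$ denote the function $x_{\le j}\mapsto a_y(x_{<j})\mathbf 1\{x_j=\sigma\}$. Define

$$K'_j(y\sigma,z)=\hat C_j(a_y\otimes\mathbf 1_\sigma)(z),\qquad P'_j=(K'_j)_++\tau/q,\qquad m(y\sigma)=\mathbb E_{z\sim D_{>j}}P'_j(y\sigma,z).$$

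The model is $Q(\sigma\mid y)=m(y\sigma)/Z(y)$, where $Z(y)=\sum_\sigma m(y\sigma)$. The change of representation at cut $j$ is measured by a ratio and monitored by three tests:

$$\rho_j(x)=\frac{Q(x_j\mid x_{<j})P_j(x)}{P'_j(x)},\qquad \mathcal G_j=\Big\{\mathbf 1\{K_j<0\},\ \mathbf 1\{K_j>0\},\ \frac{\chi_j}{M}\min(1/\rho_j,M)\Big\}.$$

**Estimation.** Expectations are replaced by averages over fresh samples. We use enough samples that, with high probability and at all arguments:

- $K_j$, $K'_j$ and the expectation inside $\chi_j$ are accurate to within $\xi$;
- $Q(\sigma\mid y)\ge m(y\sigma)/((1+\tau)Z(y))$.

From now on $K_j,K'_j,\chi_j,Q$ denote the computed objects. The other quantities keep their exact definitions.

**Algorithm 1 (Simulation).** In each round:

1. For $j=1,\dots,n$:
   - Compute $K'_j$ and the rule $Q(x_j\mid x_{<j})$.
   - If $j<n$, empty $u_j$ and draw $k$ uniformly from $\{0,\dots,L-1\}$. Repeat $k$ times: compute $\mathcal G_j$, draw $z\sim D_{>j}$, and append $G(\cdot,z)$ to $u_j$ for each $G\in\mathcal G_j$.
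   - Compute $K_j,\chi_j,\rho_j,\mathcal G_j$ for the resulting list.
2. Submit $Q$ and receive $\Theta$. Estimate $\mathbb E_D\Theta-\mathbb E_Q\Theta$ to within $\epsilon/8$. If the estimate is negative, replace $\Theta$ by $1-\Theta$.
3. Define $W_n=1+\epsilon\Theta/2$ and $W_{j-1}=\min(\rho_jW_j,M)$.
4. Let $H_{i,j}$ be the law of a prefix whose first $i$ symbols come from $D$ and which is extended to length $j$ by $Q$. For all $0\le i\le j\le n$ with $j\ge1$, draw $y\sim H_{i,j}$. Append $G(y',\cdot)$ to $b_j$ for every $y'$ that agrees with $y$ before its last symbol, and every $G$ in
$$\mathcal G_j\cup\{W_{j-1}/M,\ W_j/M,\ \mathbf 1\{K'_j>0\},\ \mathbf 1\{K'_{j+1}>0\}\}.$$
The last function is omitted when $j=n$.

### 4.1 Theoretical Guarantees

The following results are proven in Appendices A.1–A.3.

**Theorem 4.1 (Simulation).** *Under Assumption 3.1, for every critic and every $T\ge T_0$,*

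$$\frac1T\sum_{t=1}^T\mathbb E\,\big|\mathbb E_D\Theta_t-\mathbb E_{Q_t}\Theta_t\big|\le\epsilon.$$

*The learner uses $\mathrm{poly}(T)$ samples, operations and test evaluations. Each model has size and evaluation time $\mathrm{poly}(T)$, whatever the tests are.*

The proof treats $\prod_j\rho_j$ as a surrogate for the likelihood ratio $Q/D$. Suffix features make it reweight $D$ into $Q$, as far as the test can tell. Prefix features make its expected logarithm nearly nonnegative, which forces the reweighting to be nearly trivial.

We apply the theorem to the $n$ sources $D_{>0}=D,D_{>1},\dots,D_{>n-1}$, each of rank at most $r$. A *statistic* is a possibly randomized $[-1,1]$-valued function of four independent draws, each from a specified source.

**Corollary 4.2 (Transfer).** *Let $\mathcal A$ be a polynomial-time procedure, possibly querying $f$, that takes models $\nu_0,\dots,\nu_{n-1}$ and outputs $\ell$ polynomial-time statistics. In time $\mathrm{poly}(n,q,r,\ell,1/\epsilon)$ we can produce models and a run of $\mathcal A$ on them with the following property. For each statistic, the expected absolute difference between its mean under the sources and its mean under the models is at most $\epsilon$.*

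## 5 Learning from Queries on Simulated Rollouts

We now query $f$ on rollouts of a model fitted to passive data, as do Heidari & Khardon (2025) and, for preference feedback, Pace et al. (2025). The dependence on $f$ is removed one cut at a time. This resembles tensor-train decomposition (Oseledets, 2011) and its agnostic analysis for quantum states (Bakshi et al., 2024). Each step is a weak regularity decomposition in the spirit of Frieze & Kannan (1999).

**Regression along the sequence.** In this construction we allow $|f|\le S$, with $S\ge1$. Fix models $\nu_j$, put $Q=\nu_0$, and fix parameters $\theta\in(0,1)$ and $\Lambda,N\in\mathbb N$. At cut $j<n$ define

$$\psi_j(y,z)=\frac{\theta\nu_j(z)}{Q(z\mid y)+\theta\nu_j(z)},\qquad\text{so that}\qquad Q(z\mid y)\psi_j=\theta\nu_j(z)(1-\psi_j).\tag2$$

Given suffix features with $\|\phi_j(z)\|^2\le\Lambda$, put $\Phi_j=\psi_j\phi_j$. Starting from $F_n=f$, let

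$$c_j(y)=\arg\min_c\Big\{\mathbb E_Q[(F_{j+1}-c^\top\Phi_j)^2\mid y]+\|c\|^2\Big\},\tag3$$

$$F_j=c_j^\top\Phi_j,\qquad R_j=F_{j+1}-F_j,\qquad A_j=(1-\psi_j)R_j.$$

We also set $c_n=f$ and $\Phi_n=1$. Lemma A.6 shows that $|A_j|\le S':=2S\sqrt\Lambda$, and that $c_j(y)$ can be estimated from labeled rollouts.

**Algorithm 2 (Sweep).** For $j=n-1,\dots,0$, start with an empty $\phi_j$ and draw $k$ uniformly from $\{0,\dots,\Lambda-1\}$. Repeat $k$ times:

1. Draw $y^1,\dots,y^N\sim Q_{\le j}$. Store estimates of $c_j(y^t)$ and of all $c_{j+1}(y^t\sigma)$. They define approximations $\hat A_t(z)$ of $A_j(y^t,z)$, which we clip to $[-S',S']$. Let $s_j(z)=(1+\frac1N\sum_t\hat A_t(z)^2)^{1/2}$.
2. Append the vector $\beta(z)=(\hat A_t(z))_{t\le N}/(\sqrt N s_j(z))$ to $\phi_j$. Its norm is at most one.

Then perform step 1 once more to define the final $s_j$.

### 5.1 Theoretical Guarantees

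We run the sweep inside Corollary 4.2. Unless marked otherwise, inner products and norms of functions of $x$ are in $L^2(D)$. Proofs are in Appendices A.4–A.6.

**Proposition 5.1 (Sketching).** *Suppose Assumption 3.1 holds, $|f|\le S$ and $\|f\|\le1$. In time $\mathrm{poly}(n,q,r,S,1/\epsilon,1/\delta)$ we can output a predictor $h$ with $|h|\le1/\epsilon$ such that, with probability at least $1-\delta$,*

$$\|h\|^2\le\|f\|^2+\epsilon\qquad\text{and}\qquad|\langle f-h,g\rangle|\le\epsilon\,\Gamma(g)\quad\text{for all }g.$$

**Theorem 5.2 (Learning under an unknown source).** *Suppose Assumption 3.1 holds, $|f|\le1$ and $\Gamma_0\ge1$. From samples of $D$ and queries to $f$, we can output a predictor $p:\Sigma^n\to[-1,1]$ in time $\mathrm{poly}(n,q,r,\Gamma_0,1/\epsilon,1/\delta)$. With probability at least $1-\delta$, the following hold for every $g$ with $\Gamma(g)\le\Gamma_0$.*

*(a) $\|f-p\|^2\le\|f-g\|^2+\epsilon$.*

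*(b) If $f$ and $g$ are $\pm1$-valued, then $\Pr_D[\operatorname{sgn}p\ne f]\le\Pr_D[g\ne f]+\epsilon$.*

*(c) If $f$ is $\pm1$-valued and $fg\ge1$ on the support of $D$, then $\Pr_D[\operatorname{sgn}p\ne f]\le\epsilon$.*

**Corollary 5.3.** *Under every unknown hidden Markov model with $r$ states, queries and time $\mathrm{poly}(n,q,r,k,1/\epsilon,1/\delta)$ suffice to:*

- *agnostically learn halfspaces, decision trees with $k$ leaves, and deterministic automata with $k$ states;*
- *learn $k$-term DNF formulas, and unions or intersections of $k$ functions from the classes above.*

### 5.2 Discussion

**Role of the assumptions.** Queries cannot be dropped unless noisy parities are easy: the uniform distribution has rank one, and parities have $\Gamma=1$. The next result, a variant of an argument of Feldman (2009), shows that weak dependence alone is not enough either. The distributions in it have mutual information at most $\log3$ across every cut.

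**Proposition 5.4.** *Suppose that guarantee (b) can be achieved in polynomial time for parities, under every unknown $D$ on $\{0,1\}^n$ whose density with respect to the uniform distribution lies in $[1/3,3]$. Then parities with noise rate $1/4$ can be learned from random examples in polynomial time.*

**Stronger critics.** Suppose we can evaluate some $\tilde D$ with $\sum_x|\tilde D(x)-D(x)|\le\epsilon$. The test $\mathbf 1\{\tilde D>Q\}$ has advantage at least $\mathrm{TV}(D,Q)-\epsilon$. Theorem 4.1 then learns $D$ to expected total variation $2\epsilon$. Thus samples and an approximate likelihood oracle can replace the conditional queries of Liu & Moitra (2025).

**Limitations.** The predictors are improper, the polynomials have high degree, and automata must read the symbols in the order of the source.

## 6 Conclusion

The hardness of estimating a hidden Markov model does not prevent efficient query learning under it. Low rank lets the learner build a model that withstands its own tests, and this is enough to transfer an agnostic guarantee to the real source. Obtaining practical running times remains open.

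## References

- Alvarez-Melis, Garg & Kalai (2022). Are GANs overkill for NLP? *NeurIPS*.
- Angluin (1987). Learning regular sets from queries and counterexamples. *Inf. Comput.*
- Angluin & Kharitonov (1995). When won't membership queries help? *JCSS*.
- Bakshi et al. (2024). Learning the closest product state. arXiv:2411.04283.
- Bousquet, Livni & Moran (2020). Synthetic data generators: sequential and private. *NeurIPS*.
- Diakonikolas, Kane, Kontonis, Tzamos & Zarifis (2024). Agnostically learning multi-index models with queries. *FOCS*.
- Dwork, Kim, Reingold, Rothblum & Yona (2021). Outcome indistinguishability. *STOC*.
- *Efficient agnostic learning of DNFs with queries.* arXiv:2612.45248.
- Feldman (2009). On the power of membership queries in agnostic learning. *JMLR*.
- Feldman (2010). Distribution-specific agnostic boosting. *ICS*.
- Frieze & Kannan (1999). Quick approximation to matrices and applications. *Combinatorica*.
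- Goldreich & Levin (1989). A hard-core predicate for all one-way functions. *STOC*.
- Golowich, Liu & Shetty (2025). Provably learning from modern language models via low logit rank. Preprint.
- Gopalan, Kalai & Klivans (2008). Agnostically learning decision trees. *STOC*.
- Gopalan, Klivans & Meka (2012). Learning functions of halfspaces using prefix covers. *COLT*.
- Gopalan, Hu, Kim, Reingold & Wieder (2023). Loss minimization through the lens of outcome indistinguishability. *ITCS*.
- Heidari & Khardon (2025). Learning DNF through generalized Fourier representations. arXiv:2506.01075.
- Hsu, Kakade & Zhang (2012). A spectral algorithm for learning hidden Markov models. *JCSS*.
- Jackson (1997). An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *JCSS*.
- Kakade, Krishnamurthy, Mahajan & Zhang (2023). Learning hidden Markov models using conditional samples. *COLT*.
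- Kearns et al. (1994). On the learnability of discrete distributions. *STOC*.
- Liu & Moitra (2025). Model stealing for any low-rank language model. *STOC*.
- Mossel & Roch (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*
- Novikoff (1962). On convergence proofs for perceptrons. *Symp. Math. Theory of Automata*.
- Oseledets (2011). Tensor-train decomposition. *SIAM J. Sci. Comput.*
- Pace, Schölkopf, Rätsch & Ramponi (2025). Preference elicitation for offline reinforcement learning. *ICLR*.
- Trevisan, Tulsiani & Vadhan (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

## A Theoretical Details

Sections A.1–A.3 prove the simulation results. Sections A.4–A.6 prove the learning results, and Section A.7 proves the lower bound.

### A.1 Cost and Progress of Algorithm 1

**Estimation.** Each $u_j$ has at most $3L$ entries, and each $b_j$ has $O(nqT)$ entries. The coefficients of $K_j$ and $K'_j$ depend on polynomially many bounded moments. The dependence has a polynomial Lipschitz constant, because every inverted matrix is at least $I$.

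The averages defining $\chi_j$ and $m$ have polynomially bounded summands, and $m\ge\tau/q$. Hoeffding's inequality and a union bound over prefixes show that $\mathrm{poly}(T)$ samples make all estimates accurate with probability at least $1-\epsilon/4$. We analyze the process in which inaccurate estimates are redrawn. It agrees with the algorithm except with probability $\epsilon/4$.

**Size of the model.** The model stores the estimated coefficients and the numerical vectors $b_j(z)$ for the sampled suffixes. Each entry of $u_j(y)$ is computed from these numbers, from $u_{j-1}(y_{<j})$ and $y_j$, and from earlier entries of $u_j(y)$. One forward pass therefore evaluates $Q$, and no test is called.

**Cost of suffix features.** A feature in $b_j$ has the form $G(y',x_{>j})$ for a stored $y'$. Evaluating it takes a forward pass of that round's model and at most one test call. It also uses features from earlier rounds, but only at cuts $l\ge j$, and hence only at the suffixes $x_{>l}$ of the same string. Evaluating all features on $x$ in order of creation thus takes polynomial time.

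**Progress.** For a list $b$ of functions in an $L^2$ space over a probability measure, define

$$\Pi_b=I-\Big(I+\sum_kb_k\otimes b_k\Big)^{-1}.$$

Then $0\preceq\Pi_b\preceq I$ and $\Pi_bg=b^\top(I+\mathbb E[bb^\top])^{-1}\mathbb E[bg]$. In particular $\hat C_j=\Pi_{b_j}C_j$. For $0<j<n$, the function $K_j$ is within $\xi$ of the kernel of $\Pi_{b_j}C_j\Pi_{u_j}$.

**Lemma A.1.** *Let $X$ be an operator into this space with $\|X\|_{\mathrm{HS}}^2\le r$. The potential $\operatorname{tr}X^*(I-\Pi_b)X$ lies in $[0,r]$. Appending a collection that contains $\beta$, where $|\beta|\le1$, lowers it by at least $\frac12\|X^*(I-\Pi_b)\beta\|^2$.*

*Proof.* The range follows from $0\preceq\Pi_b\preceq I$. Put $v=(I-\Pi_b)\beta$. By the Sherman–Morrison formula, appending $\beta$ subtracts $v\otimes v/(1+\langle\beta,v\rangle)$ from $I-\Pi_b$. The denominator is at most two. Further functions subtract further positive operators. ∎

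Define the *novelty* of suffix and prefix functions by

$$\mathrm{nov}(\beta)=\|C_j^*(I-\Pi_{b_j})\beta\|,\qquad \mathrm{nov}'(\beta)=\|C_j(I-\Pi_{u_j})\beta\|.$$

Let $\mathbf E$ denote expectation over all randomness and a uniformly random round. Summing Lemma A.1 over rounds shows that each feature appended in step 4 satisfies

$$\mathbf E\,\mathrm{nov}(G(y',\cdot))^2\le2r/T\le\xi^2/r.\tag4$$

Likewise, sum Lemma A.1 over a full run of $L$ iterations of the inner loop. Since the loop stops at a uniformly random index, each final $G\in\mathcal G_j$ with $j<n$ satisfies

$$\mathbf E\,\mathbb E_{z\sim D_{>j}}\mathrm{nov}'(G(\cdot,z))^2\le2r/L.\tag5$$

### A.2 Simulation: Proof of Theorem 4.1

**Lemma A.2 (Calibration).** *For $1\le j\le n$ and $G\in\mathcal G_j$, we have $\mathbf E\,|\mathbb E_DG-\mathbb E_{\mu_j}[K_jG]|\le\zeta^2$.*

*Proof.* For $j=n$ the difference is zero. Otherwise, drop the index $j$ and write

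$$C-\Pi_bC\Pi_u=C(I-\Pi_u)+(I-\Pi_b)C\Pi_u.$$

Let $\mathsf G$ be the operator with kernel $G$. Any operator $Y$ of rank at most $r$ satisfies $|\operatorname{tr}Y|\le\sqrt r\|Y\|_{\mathrm{HS}}$. Hence

$$|\mathbb E_DG-\mathbb E_\mu[KG]|\le\xi+\sqrt r\,\|C(I-\Pi_u)\mathsf G^*\|_{\mathrm{HS}}+\sqrt r\,\|C^*(I-\Pi_b)\mathsf G\|_{\mathrm{HS}}.$$

The two squared norms are $\mathbb E_z\mathrm{nov}'(G(\cdot,z))^2$ and $\mathbb E_y\mathrm{nov}(G(y,\cdot))^2$, with $y\sim D_{\le j}=H_{j,j}$. By (4) and (5), the expected bound is at most $2\xi+r\sqrt{2/L}\le\zeta^2$. ∎

Applying the lemma to the two indicator tests gives

$$\mathbf E\,\mathbb E_{\mu_j}(K_j)_-\le\zeta^2,\qquad\mathbf E\,\mathbb E_{\mu_j}(K_j)_+\le1+\zeta^2.$$

If $\chi_j(y)=0$, the negative mass at $y$ is at least $\zeta/2$. Consequently, for all $0\le j\le n$,

$$\mathbf E\Pr\nolimits_D[\chi_j=0]\le2\zeta,\qquad\mathbf E\,\mathbb E_{\mu_j}P_j\le1+2\tau.\tag6$$

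**Lemma A.3 (Moving the cut).** *Let $i<j$ and $y\sim H_{i,j-1}$. For $G=W_{j-1}/M$ and for $G=\mathbf 1\{K'_j>0\}$,*

$$\mathbf E\,\Big|\mathbb E_{\sigma z\sim D_{>j-1}}(P_{j-1}G)(y\sigma z)-\sum_\sigma\mathbb E_{z\sim D_{>j}}(K'_jG)(y\sigma z)\Big|\le3\zeta.$$

*Proof.* We compare both terms with

$$\mathbb E_{y'\sigma z\sim D}[a_y(y')G(y\sigma z)]=\langle C_{j-1}a_y,G(y,\cdot)\rangle=\sum_\sigma\langle C_j(a_y\otimes\mathbf 1_\sigma),G(y\sigma,\cdot)\rangle.$$

At either cut, $|\langle Ca-\hat Ca,\beta\rangle|\le\|a\|\,\mathrm{nov}(\beta)$. Also, $|\alpha_y|\le3L$ for every $y$, including prefixes outside the support of $D$.

At cut $j-1$ we have $Ca_y=\chi(y)C\alpha_y+\tau$. By (4), replacing $C\alpha_y$ by $K_{j-1}(y,\cdot)$ costs at most $(3L+1)\xi$ in expectation. The cost is zero when $j=1$. Taking the positive part costs at most $2\zeta$, by the definition of $\chi$.

At cut $j$, replacing $C_j(a_y\otimes\mathbf 1_\sigma)$ by $K'_j(y\sigma,\cdot)$ costs at most $(3L+2)\xi$ in expectation for each $\sigma$. The total is at most $2\zeta+10qL\xi\le3\zeta$. ∎

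**Lemma A.4 (Reweighting).** *We have*

$$\mathbf E\,\mathbb E_DW_0\le1+\tfrac\epsilon2\,\mathbf E\,\mathbb E_Q\Theta+n\tau,\qquad\mathbf E\,\mathbb E_{\mu_j}[P_jW_j]\le3\quad\text{for all }j.$$

*Proof.* Put $V_{i,j}=\mathbf E\,\mathbb E_{H_{i,j}\otimes D_{>j}}[P_jW_j]$. Pointwise,

$$K'_jW_{j-1}\le P'_j\rho_jW_j=Q(x_j\mid x_{<j})P_jW_j.$$

For $i<j$, Lemma A.3 therefore gives $V_{i,j-1}\le V_{i,j}+3M\zeta=V_{i,j}+\tau$. Recall that $P_0=P_n=1+\tau$. The first claim follows from $V_{0,0}\le V_{0,n}+n\tau$. The second follows from $V_{j,j}\le V_{j,n}+n\tau\le2(1+\tau)+n\tau\le3$. ∎

**Lemma A.5 (Logarithmic loss).** *For $1\le j\le n$, we have $\mathbf E\,\mathbb E_D\log(1/\rho_j)\le8\tau$.*

*Proof.* By definition, $Z(y)=\tau+\sum_\sigma\mathbb E_z[K'_j\mathbf 1\{K'_j>0\}]$. Lemma A.3 with $i=j-1$, together with (6), gives $\mathbf E\,\mathbb E_DZ(x_{<j})\le1+3\tau+3\zeta\le1+4\tau$. Hence

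$$\mathbf E\,\mathbb E_{\mu_j}\frac{P_j}{\rho_j}=\mathbf E\,\mathbb E_D\frac{m(x_{\le j})}{Q(x_j\mid x_{<j})}\le(1+\tau)(1+4\tau)\le1+6\tau.\tag7$$

Let $G$ be the third test in $\mathcal G_j$, so that $MK_jG\le P_j/\rho_j$. By Lemma A.2, (6) and (7),

$$\mathbf E\,\mathbb E_D\min(1/\rho_j,M)\le1+6\tau+M\zeta^2+2M\zeta\le1+7\tau.$$

Since $\log t\le t-1$, the expected logarithm of this minimum is at most $7\tau$.

The remainder is $(\log(1/(M\rho_j)))_+$. As $P_j\ge\tau$, (7) gives $\mathbf E\,\mathbb E_{\mu_j}[1/\rho_j]\le3/\tau$. By (1), the remainder has expectation at most $\sqrt{3r/(\tau M)}\le\tau$. ∎

**Concluding the proof.** By definition,

$$\log W_{j-1}=\log W_j+\log\rho_j-\big(\log(\rho_jW_j/M)\big)_+.$$

We have $\rho_j\le qP_j/\tau$. By (1) and Lemma A.4, the last term has expectation at most $\sqrt{3qr/(\tau M)}=\tau$. Now sum over $j$, and use Lemma A.5 and $\log(1+t)\ge t-t^2/2$ for $t\ge0$:

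$$\tfrac\epsilon2\,\mathbf E\,\mathbb E_D\Theta-\tfrac{\epsilon^2}8-9n\tau\le\mathbf E\,\mathbb E_D\log W_0\le\mathbf E\,\mathbb E_DW_0-1\le\tfrac\epsilon2\,\mathbf E\,\mathbb E_Q\Theta+n\tau.$$

Thus $\mathbf E[\mathbb E_D\Theta-\mathbb E_Q\Theta]\le\epsilon/2$. By step 2, the absolute difference exceeds the signed one by at most $\epsilon/4$. Inaccurate estimates contribute a further $\epsilon/4$. ∎

### A.3 Transfer: Proof of Corollary 4.2

Run one copy of Algorithm 1 per source, with accuracy $\epsilon'=\epsilon/(8\ell n)$ and a common $T$. In each round, run $\mathcal A$ on the current models. Choose one of its statistics and one of the four argument positions uniformly at random.

Fill the earlier positions with real samples and the later positions with model samples, and fix the statistic's coins. Rescale the resulting function of one argument to $[0,1]$. Give it to the copy responsible for that argument, and give a constant test to the other copies.

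For each statistic, the four hybrid differences sum to the difference between its real and model means. By Jensen's inequality and Theorem 4.1, the expected absolute value of this difference in a uniformly random round is at most $8\ell n\epsilon'=\epsilon$. Output such a round. The total cost is polynomial because the size of the models does not depend on the cost of $\mathcal A$. ∎

### A.4 Sketching: Proof of Proposition 5.1

**Lemma A.6 (Regression along rollouts).** *We have $\|c_j(y)\|\le S$, $|R_j|\le S'$, and*

$$\|F_0\|_Q^2+\sum_j\|R_j\|_Q^2\le\|f\|_Q^2.\tag8$$

*For every $y$, the vector $c_j(y)$ can be estimated to any inverse-polynomial expected error in polynomial time.*

*Proof.* All expectations are under $Q$. The normal equations for (3) are $\mathbb E[R_j\Phi_j\mid y]=c_j(y)$. They give

$$\mathbb E[F_{j+1}^2\mid y]=\mathbb E[F_j^2\mid y]+\mathbb E[R_j^2\mid y]+2\|c_j(y)\|^2.$$

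Backward induction yields (8) and $\|c_j\|\le S$. Therefore $|F_j|\le S\sqrt\Lambda$ and $|R_j|\le S'$.

For the estimate, let $J_l=I+\mathbb E[\Phi_l\Phi_l^\top\mid x_{\le l}]$ for $l<n$, let $J_n=1$, and define

$$X_l=J_l^{-1/2}\,\mathbb E[\Phi_l\Phi_{l+1}^\top\mid x_{\le l+1}]\,J_{l+1}^{-1/2}.$$

Unrolling the normal equations gives

$$J_j^{1/2}c_j(y)=\mathbb E[X_j\cdots X_{n-1}f(x)\mid y].\tag9$$

We have $J_{l+1}\succeq\mathbb E[\Phi_{l+1}\Phi_{l+1}^\top\mid x_{\le l+1}]$. For any vector $v$, Cauchy–Schwarz therefore gives $\|v^\top X_l\|^2\le\mathbb E[(v^\top J_l^{-1/2}\Phi_l)^2\mid x_{\le l+1}]$. Averaging over the next symbol,

$$\mathbb E[\|v^\top X_l\|^2\mid x_{\le l}]\le\|v\|^2.\tag{10}$$

Along a rollout, estimate each $X_l$ by $\hat X_l$, using fresh rollouts from $x_{\le l}$ and $x_{\le l+1}$. Polynomially many give conditional mean squared operator error at most $\kappa^2$. This holds because the features are bounded and $J\mapsto J^{-1/2}$ is Lipschitz on $J\succeq I$.

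Starting from a unit row vector, let $v_l$ and $\hat v_l$ be the exact and estimated partial products. By (10),

$$\|\hat v_{l+1}-v_{l+1}\|_{L^2}\le\|\hat v_l-v_l\|_{L^2}+\kappa\|\hat v_l\|_{L^2},\qquad\|\hat v_{l+1}\|_{L^2}\le(1+\kappa)\|\hat v_l\|_{L^2}.$$

One labeled rollout thus estimates each coordinate of (9) with bias at most $S((1+\kappa)^n-1)$ and second moment at most $S^2(1+\kappa)^{2n}$. Take $\kappa$ to be a small inverse polynomial, average independent rollouts, and multiply by an estimate of $J_j^{-1/2}$. ∎

Each $\hat A_t(z)$ uses only stored numbers, model probabilities, earlier entries of $\phi_j(z)$, and $\phi_{j+1}(z_{>1})$. One backward pass therefore evaluates all features without querying $f$. Hence Algorithm 2 runs in polynomial time.

For a kernel $A$ and a product measure $\mu$, write

$$\square_\mu(A)=\mathbb E[A(y,z)A(y',z)A(y,z')A(y',z')].$$

This is the sum of the fourth powers of the singular values of $A$.

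**Lemma A.7 (Residuals under the models).** *Fix the models and an inverse-polynomial $\eta>0$, and let $\hat\mu_j=Q_{\le j}\otimes\nu_j$. For a polynomial choice of $N$ and of the estimation accuracy, in expectation over the sweep,*

$$\square_{\hat\mu_j}(A_j/\sqrt{s_j})\le\frac{2\|f\|_Q^2}{\theta^2\Lambda}+\eta,\qquad\mathbb E_{\nu_j}s_j^2\le1+\frac{\|f\|_Q^2}\theta+\eta,\qquad\mathbb E_Q\psi_j\le\theta.$$

*Proof.* The last bound follows by summing (2) over $z$.

Consider one iteration. By (2), the vector $e(y)=\mathbb E_Q[R_j\psi_j\beta\mid y]$ equals $\theta\,\mathbb E_{z\sim\nu_j}[A_j\beta]$. Giving the new features the coefficient $e(y)/2$ lowers the objective (3) by at least $\|e(y)\|^2/2$. The average objective starts below $\|f\|_Q^2$ and stays nonnegative. At the uniformly random stopping index, the expectation of $\mathbb E_y\|e(y)\|^2$ is therefore at most $2\|f\|_Q^2/\Lambda$.

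Put $B(z,z')=\mathbb E_y[A_j(y,z)A_j(y,z')]$ and $\hat B(z,z')=\frac1N\sum_t\hat A_t(z)\hat A_t(z')$. With $z,z'\sim\nu_j$ independent,

$$\frac{\mathbb E_y\|e(y)\|^2}{\theta^2}=\mathbb E\frac{B\hat B}{s_j(z)s_j(z')},\qquad\square_{\hat\mu_j}(A_j/\sqrt{s_j})=\mathbb E\frac{B^2}{s_j(z)s_j(z')}.$$

Choose $N$ and the accuracy so that $|B-\hat B|$ has expectation at most $\eta/S'^2$ at every $(z,z')$. Since $s_j\ge1$ and $|B|\le S'^2$, the first bound follows.

Finally, $s_j(z)^2=1+\hat B(z,z)$, and (2) gives $\mathbb E_{\hat\mu_j}A_j^2\le\|R_j\|_Q^2/\theta$. With (8), this proves the second bound. ∎

**Transfer to the source.** Apply Corollary 4.2 with $\mathcal A$ equal to the sweep. The statistics are:

- $f^2$, $F_0^2$, and each $R_j^2$ and $\psi_j$, on a draw from $D$;
- each $s_j^2$, on a draw from $D_{>j}$;
- each four-fold product defining $\square(A_j/\sqrt{s_j})$, with two prefixes from $D$ and two suffixes from $D_{>j}$.

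They are bounded by a polynomial in $S'$, independently of the size of the models. By Lemma A.6, they can be evaluated at any input with arbitrarily small inverse-polynomial bias. After rescaling, we can make every transfer error at most $\eta$.

Let $\mathbf E$ now denote expectation over this whole procedure. For $\eta$ sufficiently small in terms of $\theta$ and $\Lambda$, Lemma A.7 and (8) give

$$\mathbf E\,\square_{\mu_j}(A_j/\sqrt{s_j})\le\frac3{\theta^2\Lambda},\qquad\mathbf E\,\mathbb E_Ds_j^2\le\frac3\theta,\qquad\mathbf E\,\mathbb E_D\psi_j\le2\theta,\qquad\mathbf E\|R_j\|^2\le2.\tag{11}$$

They also give $\mathbf E(\|F_0\|^2-\|f\|^2)_+\le2\eta$.

**Bounding all comparators.** Let $I_j=\mathbf 1\{s_j(z)\le1/\theta\}$, and split

$$R_j=A_jI_j+\big(1-(1-\psi_j)I_j\big)R_j.$$

The factor in parentheses lies in $[0,1]$. By (11) and Markov's inequality, its expected mean is at most $5\theta$. The second term thus has expected $L^1(D)$ norm at most $\sqrt{10\theta}$.

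For the first term, let $\Gamma(g)\le1$, and write $g=\sum_iv_i(y)v'_i(z)$ as in Definition 3.2. Take a singular value decomposition $w_j=\sum_{k\le r}\lambda_ke_k(y)e'_k(z)$, where $0\le\lambda_k\le1$. By Cauchy–Schwarz, the nuclear norm of $w_jg$ under $\mu_j$ is at most

$$\sum_{k\le r}\sum_i\|e_kv_i\|\,\|e'_kv'_i\|\le r.$$

Multiplying by $I_j\sqrt{s_j}$ increases this norm by a factor of at most $\theta^{-1/2}$. Duality of the operator and nuclear norms gives

$$|\langle A_jI_j,g\rangle|=\Big|\mathbb E_{\mu_j}\Big[\frac{A_j}{\sqrt{s_j}}\cdot w_jgI_j\sqrt{s_j}\Big]\Big|\le\frac r{\sqrt\theta}\,\square_{\mu_j}(A_j/\sqrt{s_j})^{1/4}.$$

Since $f-F_0=\sum_jR_j$, we conclude that

$$\mathbf E\sup_{\Gamma(g)\le1}|\langle f-F_0,g\rangle|\le n\Big(\sqrt{10\theta}+\frac r\theta\Big(\frac3\Lambda\Big)^{1/4}\Big).$$

Choose $\theta$, then $\Lambda$, then $\eta$, and replace the single vector $c_0$ by an accurate estimate. By Markov's inequality, polynomial choices give a predictor $\tilde h$ such that, with probability at least $1-\delta$, we have $\|\tilde h\|^2\le\|f\|^2+\epsilon$ and $\sup_{\Gamma(g)\le1}|\langle f-\tilde h,g\rangle|\le\epsilon/2$.

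Clip $\tilde h$ to $[-1/\epsilon,1/\epsilon]$. This does not increase its norm, and it moves $\tilde h$ by at most $\epsilon\|\tilde h\|^2/4\le\epsilon/2$ in $L^1(D)$. ∎

### A.5 Boosting: Proof of Theorem 5.2

A sketch need not correlate with its input. We obtain such a correlation by the perceptron argument (Novikoff, 1962). The failure probability is divided among the polynomially many calls and estimates below.

**Lemma A.8 (Weak learning).** *Let $|e|\le1$ be accessible by queries, and let $\gamma\in(0,1)$. In polynomial time, we can either output a predictor $b$ with $|b|\le1$ and $\langle e,b\rangle\ge\gamma^3/1458$, or correctly report that $|\langle e,g\rangle|\le\gamma\Gamma(g)$ for all $g$.*

*Proof.* Set $h_0=0$. For $k=0,\dots,\lfloor16/\gamma^2\rfloor$, estimate $\langle e,h_k\rangle$ to within $1/4$. If the estimate is at least $3/4$, output $b=\gamma^3h_k/729$. Otherwise, apply Proposition 5.1 to $\gamma(h_k+e)/9$ with accuracy $\gamma^2/81$, and multiply the result by $9/\gamma$ to obtain $h_{k+1}$.

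We always have $|h_k|\le729/\gamma^3$, so any output is valid. While the loop continues,

$$\|h_{k+1}\|^2\le\|h_k+e\|^2+1\le\|h_k\|^2+4.$$

Thus $\|h_k\|\le2\sqrt k$, and every input to Proposition 5.1 has norm at most one.

Suppose $\Gamma(g)\le1$ and $\langle e,g\rangle>\gamma$. Each iteration increases $\langle h_k,g\rangle$ by at least $\gamma/2$. Hence $k\gamma/2\le2\sqrt k$, so $k\le16/\gamma^2$ for every $h_k$ constructed. The loop must therefore produce an output. If it produces none, we make the report. ∎

We finish with standard boosting (Trevisan et al., 2009; Feldman, 2010; Gopalan et al., 2023). Set $\gamma=\epsilon/(6\Gamma_0)$, $\kappa=\gamma^3/729$ and $p=0$.

Run Lemma A.8 on $(f-p)/2$. Also estimate the correlations of $f-p$ with $\pm p$ and $\pm\operatorname{sgn}p$ to within $\kappa$. If the lemma returns a predictor, or some estimate is at least $2\kappa$, we have found $b$ with $|b|\le1$ and $\langle f-p,b\rangle\ge\kappa$. Replace $p$ by $p+\kappa b$, clipped to $[-1,1]$, and repeat.

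Each update lowers $\|f-p\|^2$ by at least $\kappa^2$, so there are at most $\kappa^{-2}$ updates. The size of $p$ grows additively, because a sketch does not call its input. At termination,

$$|\langle f-p,g\rangle|\le2\gamma\Gamma(g)\ \text{ for all }g,\qquad|\langle f-p,p\rangle|\le\gamma,\qquad|\langle f-p,\operatorname{sgn}p\rangle|\le\gamma.$$

(a) We have $\|f-p\|^2-\|f-g\|^2\le2\langle f-p,g-p\rangle\le6\gamma\Gamma_0=\epsilon$.

(b) We have $\langle f,\operatorname{sgn}p\rangle\ge\mathbb E_D|p|-\gamma\ge\langle p,g\rangle-\gamma\ge\langle f,g\rangle-\epsilon/2$. The error of a $\pm1$-valued function $g$ is $(1-\langle f,g\rangle)/2$, which gives the claim.

(c) On the support of $D$, $\mathbf 1\{\operatorname{sgn}p\ne f\}\le|f-p|\le|f-p|\,fg=(f-p)g$. The right side has mean at most $\epsilon$. ∎

### A.6 Function Classes: Proof of Corollary 5.3

The indicator of a conjunction factors across every cut, so it has $\Gamma\le1$. A decision tree with $k$ leaves therefore has $\Gamma\le k$. For an automaton, let $v(y)$ indicate the state reached after $y$, and let $v'(z)$ list the outputs from each state. This gives $\Gamma\le\sqrt k$.

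A halfspace is a function $\operatorname{sgn}(\sum_it_i(x_i))$ with arbitrary real tables $t_i$. Across a cut, it compares a number determined by $y$ with a number determined by $z$. Replace these by their ranks $a,b$ among all values that occur. The ranks have $O(n\log q)$ bits, and

$$\mathbf 1\{a>b\}=\sum_l\mathbf 1\{a_{<l}=b_{<l}\}\,a_l(1-b_l).$$

Each summand is an inner product of two vectors that are each zero or a standard basis vector. Hence $\Gamma=O(n\log q)$. Theorem 5.2(b) now gives the agnostic claims.

If $f$ is the union of $\pm1$-valued functions $g_1,\dots,g_k$, take $g=\sum_i(g_i+1)-1$. Then $fg\ge1$ and $\Gamma(g)\le k+\sum_i\Gamma(g_i)$, so Theorem 5.2(c) applies. DNF formulas are a special case, and intersections follow by negation. ∎

### A.7 Bounded Information Is Not Enough: Proof of Proposition 5.4

Let $g$ be the unknown parity and $f$ a uniformly random $\pm1$-valued function. Define $D(x)\propto1+f(x)g(x)/2$. Its density lies in $[1/3,3]$. With high probability over $f$, the parity $g$ has error $1/4+o(1)$ under $D$.

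Generate samples by proposing a uniform $x$ and accepting it with probability $\frac23(1+f(x)g(x)/2)$, drawing values of $f$ only when needed. Except with probability $\mathrm{poly}(n)2^{-n}$, no proposal repeats an earlier point and no query hits a rejected proposal.

Outside this event, the accepted pairs $(x,f(x))$ can be coupled with independent examples of $g$ with noise rate $1/4$. Queries at other points return fair coins. Noisy parity examples therefore suffice to simulate the learner's view together with one fresh test example.

Take $\epsilon=\delta=1/20$. The predictor's expected error on the test example is at most $0.35+o(1)$. Its expected disagreement with $g$ under the uniform distribution is then at most $0.2+o(1)$. With constant probability, the disagreement is at most $0.4$.

Given a function, the algorithm of Goldreich & Levin (1989) lists in polynomial time all parities that agree with it on at least a $0.6$ fraction of inputs. Applying it to the predictor and checking the list against fresh examples recovers $g$. Repetition amplifies the success probability. ∎
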